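\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\title{Self-supervised fusion in changing conditions:\\ When is ground truth indispensable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In self-supervised learning (SSL), a robot has to find out without ground truth whether fusing its sensor cues is useful. This article determines when it can do so in a model of robotic vision. Each frame has $d$ pixels and is taken in one of finitely many hidden conditions, such as light or dark. Given the condition, the errors are Gaussian and independent across pixels. The error law is known, and the scenes have an arbitrary distribution with bounded energy per pixel. For two cues, everything depends on whether one condition is best for both. If so, the mean squared error of any fusion rule of linear growth can be estimated from a number of frames that does not grow with $d$. If not, and the energy bound is large enough, then $e^{\Theta(d)}$ frames are needed in the worst case, both to decide whether a given fusion is useful and to choose a nearly optimal one. This holds even when there are only two candidate environments, which a constant number of frames with ground truth would tell apart. Complementary sensors therefore make self-supervised fusion exponentially hard. The same dichotomy is proved for any number of cues, with an algebraic criterion.
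\end{abstract}

\section{Introduction}

A robot that works in an unknown environment rarely has access to the true values of what it measures. In \emph{Self-Supervised Learning} (SSL), it lets a trusted primary cue stand in for them and trains a secondary cue on the result. A well-known example is a car that used its laser scanner to teach a camera to recognize the road \cite{thrun}. The approach is most attractive when the sensors are complementary, so that one works well where the other works poorly.

De Croon \cite{decroon} asked whether the two cues should then be fused, and whether a robot without ground truth can assess them well enough to do so. He analyzed one fusion rule in a scalar Gaussian model and proposed robotic vision as the next step. An experiment on fusing stereo and monocular depth followed \cite{martins}. In vision, the accuracy of both cues changes with conditions such as lighting. A good rule should trust a different sensor in different frames, and the robot has to judge such a rule by itself.

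Earlier theory gives reason for optimism. For Gaussian errors, Stein's formula gives the mean squared error of a smooth rule from the noisy data alone \cite{stein}, and there is a version for arbitrary rules \cite{oliveira}. Finite-sample guarantees are known for shrinkage towards a learned predictor \cite{ignatiadis} and for minimizing Stein's estimate \cite{ghosh}. Its bias for non-Gaussian errors is bounded in \cite{fathi}. Raphan and Simoncelli \cite{raphan} extend the formula to general known additive noise, by dividing by the characteristic function. Related training methods are surveyed in \cite{tachella}, and recent ones address general or unknown noise \cite{gr2r,l2r}. One method works for all additive noise that can be sampled, but it learns the best estimator for readings with a second copy of the noise added \cite{moran}. For general noise, denoising rates have been derived from the slow rates of deconvolution \cite{vashistha}. However, lower bounds for deconvolution \cite{fan} do not show that fusion is hard, since they also hold for Gaussian errors, where Stein's formula applies. These results leave open whether knowing the error law is a good substitute for ground truth in high dimensions.

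The \textbf{main contribution} of this article is a complete answer for Gaussian errors with finitely many hidden conditions (Section~\ref{sec:theory}). For scenes with a sufficiently large but fixed energy per pixel, the number of frames needed to judge a fusion rule is either bounded or exponential in the number of pixels. An explicit criterion says which. For two cues, the exponential case occurs exactly when no condition is best for both. The obstacle is not a lack of identifiability: with unlimited data the robot could recover the entire scene distribution. The lower bound is obtained by building a wiretap code \cite{wyner,leung} into the scenes. To our knowledge, it is the first exponential separation between learning to fuse with and without ground truth under a fully known, identifiable additive error law and squared loss. Section~\ref{sec:case} works out the case of two sensors and two conditions.

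\section{Fusion in changing conditions} \label{sec:theory}

\subsection{A minimal model with hidden conditions}

A \emph{frame} is a matrix $x=\theta+e\in\R^{d\times k}$, with one row per pixel and one column per cue. Let $u=(1,0,\dots,0)^\top$. The first column $t=\theta u$ of the \emph{scene} $\theta$ is the target. The primary cue is $x_g=xu$ and its error is $e_g=eu$. The other columns of $\theta$ are the noise-free secondary signals, whose relation to $t$ is unknown. An \emph{environment} is any distribution of $\theta$ on the ball $\|\theta\|\le R\sqrt d$, where $R\geq1$ and $\|\cdot\|$ is the Euclidean norm.

For each frame, a hidden condition $j$ is drawn from a finite set, with probability $\rho_j>0$. Given $j$, the rows of $e$ are independent $\mathcal N(0,\Sigma_j)$ vectors. The $k\times k$ matrices $\Sigma_j$ are distinct and positive definite. The pair $(j,e)$ is independent of $\theta$, and frames are independent. The robot knows the \emph{sensor model} $(\rho_j,\Sigma_j)_j$ and observes only $x$.

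A \emph{fusion rule} is a measurable map $F:\R^{d\times k}\to\R^d$ with $\|F(x)\|\le\|x\|+R\sqrt d$. No smoothness is required. Examples are the primary cue, the optimal rule $\E[t\mid x]$, and any weighted average of $x_g$ with a learned cue $y_f$ of norm at most $R\sqrt d$. The error of a rule is
\[
\Err(F)=\tfrac1d\,\E\|F(x)-t\|^2 .
\]
The rule is \emph{useful} if $\Err(F)<\sigma_g^2$, where $\sigma_g^2=\sum_j\rho_j\,u^\top\Sigma_ju$ is the error of the primary cue. Writing $F=x_g+\phi$, we have
\begin{equation}\label{eq:split}
\Err(F)=\sigma_g^2+\tfrac1d\,\E\|\phi(x)\|^2+2\,\Gamma(\phi),
\qquad \Gamma(\phi)=\tfrac1d\,\E\langle e_g,\phi(x)\rangle .
\end{equation}
Only $\Gamma(\phi)$ involves a quantity that the robot does not observe.

We write $S\preceq T$ if $T-S$ is positive semidefinite. A condition $i$ is \emph{best} if $\Sigma_i\preceq\Sigma_j$ for all $j$. For diagonal covariances, this means that every cue is at its most accurate in condition $i$. For $S\succeq0$, let $N_S$ denote the law of $d$ independent $\mathcal N(0,S)$ rows, and also the operation of convolving with it. Its Fourier transform is $\hat N_S(\xi)=\exp(-\frac12\tr(\xi S\xi^\top))$. Total variation distance is denoted by $\TV$. The constants $c,C>0$ may change between lines. They may depend on the sensor model and on $R$, but not on $d$, the accuracy, the rule or the environment.

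\subsection{The criterion}

Choose a positive definite $W$ such that the \emph{level} $\ell(T)=\tr(WT)$ has a unique minimizer among the $\Sigma_j$, and call it $\Sigma_0$. A generic $W$ has this property. Consider formal sums $a=\sum_Ta_T[T]$ over symmetric $k\times k$ matrices, with finitely many terms below each level, multiplied according to $[S][T]=[S+T]$. The matrices $T$ with $a_T\ne0$ are the \emph{exponents} of $a$. Define
\[
p=\sum_j\rho_j[\Sigma_j],\qquad p'=\sum_j\rho_j\,\Sigma_ju\,[\Sigma_j],
\]
where $p'$ has coefficients in $\R^k$. We can write $p=\rho_0[\Sigma_0](1+A)$, where all exponents of $A$ have positive level. So $p$ has the inverse $\rho_0^{-1}[-\Sigma_0]\sum_{i\ge0}(-A)^i$, and we can expand
\begin{equation}\label{eq:series}
p'/p=\sum_Tv_T[T].
\end{equation}
We call the sensor model \emph{ordered} if all exponents in Eq.~\ref{eq:series} are positive semidefinite.

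The quotient $p'/p$ is the filter that appears in Stein's formula for this noise. A term with $T\succeq0$ asks the robot to add Gaussian noise to a frame. Any other term asks it to remove noise in some direction.

\begin{theorem}\label{thm:main}
Fix a sensor model with any number $k$ of cues.
\begin{enumerate}
\item[(a)] Suppose that the model is ordered. For each $R$ there is a $C$ such that the following holds for all $d$, all $\epsilon\in[e^{-d},1]$, all $\delta\in(0,1)$ and any $M$ fusion rules fixed in advance. From
\[
n\ \geq\ C\Big(1+\frac{\log^2(1/\epsilon)}{\sqrt d}\Big)\frac{\log(2M/\delta)}{\epsilon^2}
\]
frames, the robot can estimate all $M$ errors to within $\epsilon$, with probability at least $1-\delta$ in every environment. In particular, it can select a rule within $2\epsilon$ of the best of them.
\item[(b)] For every sensor model, the same holds with $C^d$ in place of $C$.
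\item[(c)] Suppose that the model is not ordered. There are $c,R_0,d_0>0$ such that, for $R\ge R_0$ and $d\ge d_0$, there are two environments $\pi_\pm$ whose frame distributions satisfy $\TV(q_+,q_-)\le e^{-cd}$ and which have these properties.
\begin{enumerate}
\item[(i)] Some rule has $\Err_+(F)\le\sigma_g^2-c$ and $\Err_-(F)\ge\sigma_g^2+c$. It is a linear combination of the cues, with one of three weight vectors chosen for each frame.
\item[(ii)] Every rule learned from $n\le\frac12e^{cd}$ frames has, in one of the two environments, an expected error at least $c$ above the optimum. This holds even if the learner knows $\pi_+$ and $\pi_-$.
\item[(iii)] Given ground truth $t$, $O(\log(2/\delta))$ frames identify which of the two environments is present, with probability at least $1-\delta$.
\end{enumerate}
\end{enumerate}
\end{theorem}

For $d\ge\log^4(1/\epsilon)$, the bound in (a) has the same order as that for averaging against ground truth. In case (c), no test based on $n$ frames decides whether $F$ is useful with success probability above $\frac12(1+ne^{-cd})$ in both environments. Since the conclusions of (a) and (c) exclude each other, being ordered does not depend on $W$. For two cues, the criterion takes a simple form.

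\begin{proposition}\label{prop:two}
A sensor model with a best condition is ordered. For $k=2$, every ordered model has a best condition.
\end{proposition}

\begin{proof}
A best condition minimizes the level. The exponents of $A$ are then positive semidefinite, and the exponents of $p'/p$ are sums of these.

Conversely, let the model be ordered and let $\Sigma_i$ be minimal for $\preceq$ among the $\Sigma_j$. Compare the coefficients of $[\Sigma_i]$ in $p'=p\sum_Tv_T[T]$. The equation $\Sigma_i=\Sigma_j+T$ with $T\succeq0$ forces $j=i$ and $T=0$. Hence $\Sigma_iu=v_0$, and all minimal matrices have the same first column. For $k=2$, two such matrices differ only in one diagonal entry. They are therefore comparable, and so equal. In a finite partially ordered set, a unique minimal element is a least element.
\end{proof}

\subsection{Proof that ordered sensors need no ground truth}\label{sec:upper}

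Here we prove parts (a) and (b). Fix a rule $F=x_g+\phi$. We construct a function of one frame whose mean is close to $\Err(F)$, and bound its variance. For this we use the norm
\[
\|h\|_*^2=\max_j\sup_{\theta\in\R^{d\times k}}(N_{\Sigma_j}h^2)(\theta).
\]
It is translation invariant, so $\|N_Th\|_*\le\|h\|_*$ for $T\succeq0$.

\subsubsection{Replacing the rule by a smooth one}

Let $\phi_0=\phi\,1\{\|x\|\le L\sqrt d\}$. The losses per pixel of $x_g+\phi$ and $x_g+\phi_0$ have second moments bounded independently of $L$ and $d$. By Cauchy--Schwarz and the Gaussian tail bound, a large enough constant $L$ gives
\begin{equation}\label{eq:trunc}
|\Err(F)-\Err(x_g+\phi_0)|\le C\,\mathbb P\big(\|e\|>(L-R)\sqrt d\big)^{1/2}\le e^{-d}/4\le\epsilon/4 .
\end{equation}
We have $\|\phi_0(x)\|^2\le Cd$ everywhere. Also $\int\|\phi_0\|^2\le d\,C^d$, because the ball of radius $L\sqrt d$ in $\R^{dk}$ has volume at most $C^d$.

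Next we smooth $\phi_0$ and extrapolate to zero smoothing, an idea familiar from \cite{cook}. For fixed $\theta$, put $B(\alpha)=\frac1d\E\langle e_g,(N_{\alpha I}\phi_0)(\theta+e)\rangle$. Conditioning on the sum $y$ of the error and the smoothing noise gives
\[
B(\alpha)=\frac1d\sum_j\rho_j\int\big\langle y(\Sigma_j+\alpha I)^{-1}\Sigma_ju,\ \phi_0(\theta+y)\big\rangle\,N_{\Sigma_j+\alpha I}(dy).
\]
Let $\lambda_0$ be the least eigenvalue of any $\Sigma_j$, and let $\bar\alpha=\lambda_0/(4\sqrt d)$. The formula extends holomorphically to the complex disc $|\alpha|\le2\bar\alpha$. To bound it there, diagonalize $\Sigma_j$. The modulus of a scalar Gaussian density with complex variance $\zeta$ equals $(|\zeta|/\mathrm{Re}\,\zeta)^{1/2}$ times the Gaussian density with variance $|\zeta|^2/\mathrm{Re}\,\zeta$. Here $|\mathrm{Im}\,\zeta|/\mathrm{Re}\,\zeta\le d^{-1/2}$, so the product of the $dk$ factors is at most $(1+1/d)^{dk/4}\le e^{k/4}$. Hence $|B|\le C$ on the disc. On $[0,\bar\alpha]$, the function $B$ is thus within $C2^{-r}$ of its Taylor polynomial of degree $r$.

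Let $\underline\alpha=\bar\alpha/(4r^2)$. For a polynomial $Q$ of degree at most $r$, Markov's inequality on $[0,\bar\alpha]$ states that $\max|Q'|\le2r^2\max|Q|/\bar\alpha$. It implies $|Q(0)|\le2\max_{[\underline\alpha,\bar\alpha]}|Q|$. By finite-dimensional duality, there are finitely many nodes $\alpha_i\in[\underline\alpha,\bar\alpha]$ and weights with $\sum_i|\omega_i|\le2$ such that $\sum_i\omega_iQ(\alpha_i)=Q(0)$ for all these $Q$. Set $\tilde\phi=\sum_i\omega_iN_{\alpha_iI}\phi_0$. A suitable $r\le C\log(2/\epsilon)$ then gives, in every environment,
\begin{equation}\label{eq:bias}
|\Gamma(\tilde\phi)-\Gamma(\phi_0)|\le C2^{-r}\le\epsilon/8 .
\end{equation}

\subsubsection{An unbiased estimate for the smooth rule}

For $l=1,\dots,k$, define $D_l=\frac1d\sum_{i=1}^d\partial\tilde\phi_i/\partial x_{il}$. Put
\[
\Lambda=1+\frac1{d\underline\alpha}\le C\Big(1+\frac{\log^2(1/\epsilon)}{\sqrt d}\Big).
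\]
We claim that
\begin{equation}\label{eq:D}
\|D_l\|_*^2\le C\Lambda,\qquad \|D_l\|_{L^2}^2\le C^d\Lambda .
\end{equation}
Since $\sum_i|\omega_i|\le2$, it suffices to treat one function $\psi=N_{\alpha I}\phi_0$ with $\alpha\ge\underline\alpha$. The second bound follows from Plancherel's theorem and $\|\xi\|e^{-\alpha\|\xi\|^2/2}\le\alpha^{-1/2}$.

For the first bound, let $Z$ be a standard Gaussian matrix. We have $\nabla\psi_i(x)=\alpha^{-1/2}\E[Z\phi_{0,i}(x+\sqrt\alpha Z)]$, so Bessel's inequality gives $\sum_i\|\nabla\psi_i\|^2\le Cd/\alpha$. Let $u_l$ be the $l$th unit vector and consider the vector field
\[
G(Z)=\psi(\theta+Z\Sigma_j^{1/2})\,u_l^\top\Sigma_j^{-1/2}.
\]
Its divergence is $\sum_i\partial\psi_i/\partial x_{il}$, evaluated at $\theta+Z\Sigma_j^{1/2}$. The second-order Stein inequality \cite{stein,bellec} states that
\[
\E\big(\langle Z,G\rangle-\dv G\big)^2\le\E\|G\|^2+\E\|\nabla G\|^2 ,
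\]
with the Frobenius norm on the Jacobian. The right side is at most $Cd(1+1/\alpha)$, and $\E\langle Z,G\rangle^2\le Cd^2$. Dividing by $d^2$ proves Eq.~\ref{eq:D}.

Gaussian integration by parts gives, for each $\theta$,
\begin{equation}\label{eq:stein}
\tfrac1d\,\E\langle e_g,\tilde\phi(\theta+e)\rangle=\sum_j\rho_j\sum_l(\Sigma_ju)_l\,(N_{\Sigma_j}D_l)(\theta).
\end{equation}
As in \cite{raphan}, we divide by the characteristic function $\hat p=\sum_j\rho_j\hat N_{\Sigma_j}$ of the error. Define a function $h$ by
\[
\hat h=\sum_lU_l\hat D_l,\qquad U=\frac{\sum_j\rho_j\hat N_{\Sigma_j}\,\Sigma_ju}{\hat p}.
\]
The multiplier $U$ is real and even. It is bounded, since each value is a convex combination of the vectors $\Sigma_ju$. So $h$ is real and $\|h\|_{L^2}^2\le C^d\Lambda$. The function $\theta\mapsto\E h(\theta+e)$ and the right side of Eq.~\ref{eq:stein} are continuous and have the same Fourier transform. Therefore $\E h(x)=\Gamma(\tilde\phi)$ in every environment.

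By Eqs.~\ref{eq:split}, \ref{eq:trunc} and \ref{eq:bias}, the observable quantity
\[
Y=\sigma_g^2+\tfrac1d\|\phi_0(x)\|^2+2h(x)
\]
satisfies $|\E Y-\Err(F)|\le\epsilon/2$, and its variance is at most $C(1+\|h\|_*^2)$. For a variable with variance at most $v\geq1$, the median of means has error at most $\epsilon/2$ with probability $1-\delta/M$, given $Cv\epsilon^{-2}\log(2M/\delta)$ samples \cite{lugosi}. A union bound covers $M$ rules. The densities of the $N_{\Sigma_j}$ are at most $C^d$, so $\|h\|_*^2\le C^d\Lambda$. This proves (b).

\subsubsection{Removing the dependence on the number of pixels}

For (a), it remains to show that $\|h\|_*^2\le C\Lambda$ when the model is ordered. The series in Eq.~\ref{eq:series} need not converge. We cut it off at a constant level $K$ and show that the remainder is strongly smoothed.

Let $T\succeq0$ have $\ell(T)>K$. Its largest eigenvalue $\lambda$ exceeds $K/\tr W$. If $\nu$ is a corresponding unit eigenvector, then $T-\lambda\nu\nu^\top\succeq0$. Split $x$ orthogonally into $x_1=x\nu\in\R^d$ and the remaining coordinates $x_2$. For $\psi\in L^2$, Cauchy--Schwarz gives
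\[
|N_{\lambda\nu\nu^\top}\psi|^2(x_1,x_2)\le(4\pi\lambda)^{-d/2}\int\psi(y,x_2)^2\,dy .
\]
Under any translate of $N_{\Sigma_j}$, the density of $x_2$ is at most $(2\pi\lambda_0)^{-d(k-1)/2}$. Hence
\begin{equation}\label{eq:spread}
\|N_T\psi\|_*^2\le\|N_{\lambda\nu\nu^\top}\psi\|_*^2\le(C_1/K)^{d/2}\,\|\psi\|_{L^2}^2 ,
\end{equation}
where $C_1$ does not depend on $K$.

Now consider the formal identity
\[
p'-p\sum_{\ell(T)\le K}v_T[T]=p\sum_{\ell(T)>K}v_T[T].
\]
The left side is a finite sum. Because the model is ordered, the right side shows that each of its exponents has the form $\Sigma_j+T$ with $T\succeq0$ and $\ell(T)>K$. On finite sums, the substitution $[T]\mapsto\hat N_T(\xi)$ respects products. Substituting and dividing by $\hat p$, we obtain the exact formula
\begin{equation}\label{eq:U}
U=\sum_{\ell(T)\le K}v_T\hat N_T+\sum_{j,T}\tilde v_{j,T}\,\hat N_T\,\frac{\hat N_{\Sigma_j}}{\hat p}.
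\end{equation}
Both sums are finite and their coefficients do not depend on $d$. In the second sum, $T\succeq0$ and $\ell(T)>K$.

Apply each term to $D_l$. In the first sum, $\|N_TD_l\|_*^2\le C\Lambda$ by Eq.~\ref{eq:D}. In the second sum, the multiplier $\hat N_{\Sigma_j}/\hat p$ is at most $1/\rho_j$. By Eqs.~\ref{eq:D} and \ref{eq:spread}, the resulting function has squared norm at most $(C_1/K)^{d/2}C_2^d\Lambda$, apart from its coefficient, where $C_2$ does not depend on $K$. With $K=C_1C_2^2$ this is at most $\Lambda$. So $\|h\|_*^2\le C\Lambda$, which proves (a). \qed

\subsection{Proof that all other sensors need exponentially many frames}

The two environments will contain Gaussian texture, which belongs to the scene but looks like sensor noise. They also contain a pattern that encodes one bit. The bit carries information on how much of the fluctuation in a frame is texture, and it has opposite meanings in the two environments. It is unreadable in exactly those frames that would reveal its meaning.

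\subsubsection{A bit that disappears under additional noise}

The next lemma combines standard wiretap coding \cite{wyner,leung,hayashi} with sharing a secret through a product of signs. We include the proof.

\begin{lemma}\label{lem:code}
Let $S$ be positive definite. Let $\mathcal H$ be a finite nonempty set of positive definite matrices, none of which is $\preceq S$. There is a $c>0$ such that, for large $d$, there are distributions $\kappa_\pm$ of patterns $z\in\R^{d\times k}$ with $\|z\|\le\sqrt d$, and a decoder, with these properties.
\begin{enumerate}
\item $\TV(\kappa_+*N_H,\kappa_-*N_H)\le e^{-cd}$ for all $H\in\mathcal H$.
\item For each sign $s$ and each positive definite $S'\preceq S$, the decoder recovers $(s,z)$ from $z+y$ with probability $1-o(1)$, where $z\sim\kappa_s$ and $y\sim N_{S'}$ are independent.
\end{enumerate}
\end{lemma}

\begin{proof}
First take a single $H$ and a block of $m$ pixels. Matrix inversion reverses $\preceq$, so some unit vector $\nu$ has $\nu^\top H^{-1}\nu<\nu^\top S^{-1}\nu$. We use patterns $b\nu^\top$ with $b\in\{\pm1\}^m$. Each pixel is then a binary-input Gaussian channel, and the two numbers above are its signal-to-noise ratios under $H$ and $S$. Mutual information increases strictly with this ratio \cite{guo}. For uniform input it therefore takes values $I_H<I_S$. Choose $I_H<\varrho'<\varrho<I_S$. For each sign, draw $J=\lceil e^{\varrho m}\rceil$ independent uniform words, and let $\kappa^H_\pm$ be uniform on the resulting lists.

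By Shannon's random coding theorem, the expected error probability of maximum likelihood decoding among the $2J$ words under $N_S$ tends to zero. This decoder picks the word nearest to $xS^{-1}\nu/(\nu^\top S^{-1}\nu)$. Replacing $S$ by $S'\preceq S$ in the noise only scales down the white noise in that statistic. The nearest-neighbor cells are convex, so the error probability does not increase.

Under $N_H$, let $\bar q$ be the output law for a uniform word, and let $\mathcal L_b$ be the density of the output for $b$ with respect to $\bar q$. Split $\mathcal L_b$ according to whether it exceeds $e^{\varrho'm}$. Bound the upper part by its mean and the lower part by its variance. This gives
\[
\E\Big\|\frac1J\sum_{i=1}^J\mathcal L_{b_i}-1\Big\|_{L^1(\bar q)}\le2\,\mathbb P(\log\mathcal L_b>\varrho'm)+\sqrt{e^{\varrho'm}/J},
\]
where the probability is over a uniform word and its own output. There, $\log\mathcal L_b$ is a sum of $m$ i.i.d.\ terms that are at most $\log2$ and have mean $I_H<\varrho'$. By Chernoff's bound, the right side is exponentially small. Markov's inequality now gives one pair of lists with both required properties.

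For general $\mathcal H$, use one block of $m=\lfloor d/|\mathcal H|\rfloor$ pixels for each $H$, and set any remaining rows to zero. To encode $s$, draw the signs of the blocks uniformly subject to having product $s$. Then
\[
\tfrac12(\kappa_+-\kappa_-)=\bigotimes_{H\in\mathcal H}\tfrac12(\kappa^H_+-\kappa^H_-).
\]
After convolution with $N_H$, the factor belonging to $H$ has exponentially small norm, and the other factors have norm at most one. Decoding is done block by block.
\end{proof}

\subsubsection{Two environments that look alike}

\begin{lemma}\label{lem:env}
Let $S$ be positive definite. Let $a=\sum_Va_V[V]$ be a finite real sum with positive semidefinite exponents and $\sum_V|a_V|=1$. Put $R_1=1+\sqrt{1+\max(\tr S,\max_V\tr V)}$. There is a $c>0$ such that, for large $d$, there are environments $\pi_\pm$ on $\|\theta\|\le R_1\sqrt d$ and a function $\chi(x)\in\{-1,0,1\}$, vanishing for $\|x\|>R_1\sqrt d$, with
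\begin{align}
\TV(q_+,q_-)&\le\sum_{S'\preceq S}|(ap)_{S'}|+e^{-cd},\label{eq:tv}\\
\Gamma_+(\phi)-\Gamma_-(\phi)&=2\,w^\top(ap')_S+o(1)\label{eq:gap}
\end{align}
for $\phi(x)=\chi(x)\,xw$ and every fixed $w\in\R^k$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the finite set of all matrices $V+\Sigma_j$. Choose $\eta\in(0,1)$ so small that $(1-\eta)S'\not\preceq S$ whenever $S'\in\mathcal S$ and $S'\not\preceq S$. Apply Lemma~\ref{lem:code} to the set consisting of these matrices $(1-\eta)S'$ and $2S$.

To draw a scene from $\pi_\pm$, choose $V$ with probability $|a_V|$, draw $z\sim\kappa_{\pm\mathrm{sign}(a_V)}$, and add an independent texture from $N_V$. If the result has norm above $R_1\sqrt d$, replace it by zero. This replacement has exponentially small probability. It changes the left sides of Eqs.~\ref{eq:tv} and \ref{eq:gap} by exponentially small amounts, so we compute without it. Then
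\[
q_+-q_-=\sum_{S'}(ap)_{S'}\,(\kappa_+-\kappa_-)*N_{S'} .
\]
The terms with $S'\not\preceq S$ are exponentially small, since further convolution cannot increase total variation. This proves Eq.~\ref{eq:tv}.

Let $(\hat s,\hat z)$ be the output of the decoder. Put $\chi=\hat s$ if $\|\frac1d(x-\hat z)^\top(x-\hat z)-S\|\le\eta'$, and $\chi=0$ otherwise. Here $0<\eta'\le k^{-1/2}$ is smaller than the distance from $S$ to every other member of $\mathcal S$. Taking the trace shows that $\chi\ne0$ implies $\|x\|\le R_1\sqrt d$.

Given $(V,j)$, the sum $y$ of texture and error has law $N_{S'}$ with $S'=V+\Sigma_j$, and $\E[e_g\mid y]=yS'^{-1}\Sigma_ju$. Collecting the terms with the same $S'$ gives
\[
\Gamma_+(\phi)-\Gamma_-(\phi)=\sum_{S'\in\mathcal S}\frac1d\iint\big\langle yS'^{-1}(ap')_{S'},\ \phi(z+y)\big\rangle\,N_{S'}(dy)\,(\kappa_+-\kappa_-)(dz).
\]
The integrands divided by $d$ have bounded second moments, so events of probability $o(1)$ contribute $o(1)$. There are three cases.

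If $S'=S$, then $\chi=s$ with probability $1-o(1)$ under $\kappa_s$, by Lemma~\ref{lem:code} and the law of large numbers. Since $\E y=0$ and $\E y^\top y=dS$, the term equals $2w^\top(ap')_S+o(1)$.

If $S'\preceq S$ and $S'\ne S$, then with probability $1-o(1)$ decoding succeeds and the covariance test gives $\chi=0$. The term is $o(1)$.

If $S'\not\preceq S$, write $y=y_1+y_2$ with independent $y_1\sim N_{(1-\eta)S'}$ and $y_2\sim N_{\eta S'}$. Since $\E[y_2\mid y]=\eta y$, we may replace the first $y$ in the inner product by $y_2/\eta$. Integrating over $y_2$ and dividing by $d$ leaves a function of $z+y_1$ that is bounded by $C$. By the first property in Lemma~\ref{lem:code}, the term is exponentially small. This proves Eq.~\ref{eq:gap}.
\end{proof}

\subsubsection{When the sensor model is not ordered}

Let $T$ be an exponent of $p'/p$ that is not positive semidefinite. Let $b$ consist of the terms of $1/p$ with level at most $\ell(T)$. All $\Sigma_j$ have positive level, so
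\[
bp-1\quad\text{and}\quad bp'-p'/p
\]
have only exponents of level above $\ell(T)$. Choose $\beta$ so large that all exponents of $[\beta I]b$ are positive semidefinite and $S=\beta I+T$ is positive definite. Let $a$ be $[\beta I]b$, normalized so that $\sum_V|a_V|=1$.

Each exponent of $ap$ either has a higher level than $S$ or equals $\beta I$. In the first case it is not $\preceq S$, because the level is monotone. In the second case it is not $\preceq S$ either, because $T\not\succeq0$. So the sum in Eq.~\ref{eq:tv} vanishes. On the other hand, $(ap')_S$ is a nonzero multiple of $v_T$. Take $w$ in its direction, with $\|w\|=1/R_1$. For large $d$ and a constant $\gamma>0$, Lemma~\ref{lem:env} gives
\[
\TV(q_+,q_-)\le e^{-cd},\qquad\|\phi(x)\|\le\sqrt d,\qquad\Gamma_+-\Gamma_-\ge\gamma,
\]
where $\Gamma_\pm=\Gamma_\pm(\phi)$. We derive the three claims of (c), with $R_0=\max(R_1,4\sigma_g^2/\gamma)$.

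\emph{Claim (i).} By exchanging the environments and negating $\phi$ if necessary, we may assume $\Gamma_+\ge\gamma/2$. Let $m_\pm=\frac1d\E_\pm\|\phi\|^2\le1$. Then $m_+-m_-=o(1)$, and $\Gamma_+^2\le\sigma_g^2m_+$ by Cauchy--Schwarz. So $\lambda=(2\Gamma_+-\gamma/2)/m_+$ lies between $\gamma/2$ and $4\sigma_g^2/\gamma$. Hence $F=x_g-\lambda\phi=x(u-\lambda\chi w)$ is a fusion rule. By Eq.~\ref{eq:split},
\[
\Err_+(F)-\sigma_g^2=-\lambda\gamma/2\le-\gamma^2/4,\qquad
\Err_-(F)-\sigma_g^2\ge\lambda\big(3\gamma/2-o(1)\big)\ge\gamma^2/4 .
\]

\emph{Claim (ii).} Let $F_\pm=\E_\pm[t\mid x]$ be the optimal rules, and let $q=\min(q_+,q_-)$. We have $x_g-F_\pm=\E_\pm[e_g\mid x]$. So Cauchy--Schwarz gives
\[
\Big|\Gamma_\pm-\frac1d\int\langle x_g-F_\pm,\phi\rangle\,q\Big|\le\sigma_g\TV(q_+,q_-)^{1/2}.
\]
Subtracting the two estimates and applying Cauchy--Schwarz again, we get $\frac1d\int\|F_+-F_-\|^2q\ge\gamma^2/2$ for large $d$. The excess error of any measurable $F$ in environment $\pi_\pm$ is $\frac1d\int\|F-F_\pm\|^2q_\pm$. Its two excess errors therefore sum to at least $\gamma^2/4$. For $n\le\frac12e^{cd}$, the two laws of the training set have a common part of mass at least $\frac12$. So the two expected excess errors of any learner sum to at least $\gamma^2/8$.

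\emph{Claim (iii).} With ground truth, the robot observes $\frac1d\langle x_g-t,\phi(x)\rangle$. This variable has variance at most $\sigma_g^2$, and its two means differ by at least $\gamma$. The median of means separates them. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Case study: Two sensors in two conditions} \label{sec:case}

In this section we apply the theory to two cues with uncorrelated errors, so that both covariance matrices are diagonal. We assume that the accuracy of the primary cue differs between the two conditions. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\caption{Worst-case number of frames needed to estimate the error of a fusion rule to a small fixed accuracy, for large $R$ and $d\to\infty$.}\label{tab}
\centering
\begin{tabular}{|l|l|}
\hline
Sensors & Frames needed\\
\hline
Best in the same condition, which has probability $>1/2$ & bounded in $d$, polynomial in $R$\\
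Best in the same condition, which has probability $<1/2$ & bounded in $d$, at least $e^{cR^2}$\\
Best in different conditions & $e^{\Theta(d)}$\\
\hline
\end{tabular}
\end{table}

\subsection{Complementary sensors}

Suppose that one sensor degrades in bright light and the other in the dark. Let the two conditions be equally likely, with covariances $\diag(\sigma^2+\mu,\sigma^2)$ and $\diag(\sigma^2,\sigma^2+\mu)$. Neither is best, so Theorem~\ref{thm:main}(c) applies for every $\mu>0$.

The construction is explicit here. Take $a=\frac12[\diag(\mu,0)]-\frac12[\diag(0,\mu)]$ and $S=(\sigma^2+\mu)I$. Then
\[
ap=\tfrac14[\diag(\sigma^2+2\mu,\sigma^2)]-\tfrac14[\diag(\sigma^2,\sigma^2+2\mu)],\qquad(ap')_S=-\tfrac\mu4\,u .
\]
In each frame, one cue receives texture of variance $\mu$ and one cue receives extra noise of variance $\mu$. The bit says where the texture is, with opposite conventions in the two environments. If texture and noise fall on different cues, the bit is readable, but nothing in the frame shows what it means. If they fall on the same cue, the frame shows where the texture is, but the bit is unreadable.

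Fusion with a constant weight, as in \cite{decroon}, can still be judged. Let $y_f$ be a function of the secondary cue, and let $F=(1-\omega)x_g+\omega y_f$. Then $\Gamma=-\omega\sigma_g^2$, and Eq.~\ref{eq:split} contains only observable terms (compare \cite{ignatiadis}). The difficulty arises once the weights may change from frame to frame, as they should for complementary sensors.

\subsection{Sensors that degrade together}

If one condition is best, the number of frames is bounded in $d$. Its dependence on the range $R$ of the scenes is governed by how often that condition occurs.

\begin{proposition}
Suppose that there are two conditions, with $\Delta=\Sigma_1-\Sigma_0\succeq0$ and $\Delta u\ne0$. If $\rho_0>1/2$, the constant in Theorem~\ref{thm:main}(a) can be taken polynomial in $R$. If $\rho_0<1/2$, there is a $c>0$, independent of $R$, with the following property. For large $R$ and $d\ge d_0(R)$, some rule requires $e^{cR^2}$ frames to estimate its error to within $c$ with probability $3/4$ in every environment.
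\end{proposition}

\begin{proof}
Let $\tau=\rho_1/\rho_0$, so that $A=\tau[\Delta]$. If $\tau<1$, then $\sum_T\|v_T\|<\infty$ and $U=\sum_Tv_T\hat N_T$. So $\|h\|_*\le\sum_T\|v_T\|\sum_l\|D_l\|_*$, and no cutoff $K$ is needed. In Section~\ref{sec:upper} we can take $L=O(R)$. All remaining constants in the bias and the variance of $Y$ are then polynomial in $R$.

If $\tau>1$, apply Lemma~\ref{lem:env} with
\[
a=\frac1{Z_K}\sum_{i=0}^K(-\tau)^i[i\Delta],\qquad Z_K=\sum_{i=0}^K\tau^i,\qquad S=\Sigma_0+K\Delta .
\]
Here $K$ is the largest integer with $R_1\le R$, so $K$ has order $R^2$. The product $ap$ telescopes, and we find
\[
ap=\frac{\rho_0}{Z_K}\Big([\Sigma_0]-(-\tau)^{K+1}[S+\Delta]\Big),\qquad(ap')_S=\frac{(-\tau)^{K-1}\rho_1}{Z_K}\,\Delta u .
\]
Since $S+\Delta\not\preceq S$, we have $\TV(q_+,q_-)\le2\tau^{-K}$ for large $d$. The norm of $(ap')_S$ is at least some $c_1>0$ that does not depend on $K$. Let $w$ be the unit vector in its direction. By Eqs.~\ref{eq:split} and \ref{eq:gap}, the errors of the rule $x_g+\chi\,xw$ in the two environments differ by at least $4c_1-2R^2\tau^{-K}-o(1)>2c_1$. An estimate with accuracy $c_1$ would thus distinguish the environments. Doing so with probability $3/4$ requires $2n\tau^{-K}\ge1/2$.
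\end{proof}

\section{Conclusions}

We have determined when a robot can judge its own sensor fusion, for known Gaussian errors with finitely many hidden conditions and scenes of bounded energy. With two cues, a condition that is best for both makes the number of frames bounded in the number of pixels. Without such a condition, and for a large enough energy bound, a constant number of frames with ground truth can be worth more than exponentially many frames without it. For any number of cues, the answer is decided by the exponents of the series $p'/p$.

The results concern numbers of frames, and make no claim about computation time. The lower bounds are worst-case statements. Their environments contain Gaussian texture, so they use a bound on the energy of a frame rather than a fixed bound on each pixel. They do not say that natural scenes contain wiretap codes. They do show that a useful guarantee for complementary sensors has to assume something about the scenes or the rules, or have access to the condition. Low intrinsic dimension is a natural candidate, since it allows a scalar noise level to be read from a single frame \cite{shen}. It remains open to extend the criterion to a continuum of conditions, and to errors that are not Gaussian within a condition.

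\end{document}
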